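# On the Contraction of the Distributional Bellman Operator under Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee for Sinkhorn distributional reinforcement learning (RL) is Theorem 1 of Sun, Zhao, Liu, Jiang and Kong. It states that the distributional Bellman operator contracts the Sinkhorn divergence with cost $\|x-y\|^\alpha$ for every $\alpha>0$ and every regularization level $\varepsilon\in[0,\infty]$. We show that **this theorem is false as stated, so it has no proof at full strength**. For every $\alpha>1$ and $0<\varepsilon<\infty$, a seven-state MDP satisfies all of its hypotheses while one Bellman update increases the divergence. This includes $\alpha=2$, the case used in practice. We then give short proofs of a corrected theorem. Both limits in $\varepsilon$ and the contraction at $\varepsilon=0$ hold as stated. The contraction at $\varepsilon=\infty$ holds exactly when $\alpha\le2$. For $\alpha\le1$, the Sinkhorn divergence on the line is jointly convex, and the contraction for $0<\varepsilon<\infty$ holds with a modified factor. Finally, for $\alpha\le 2$ and bounded rewards in any dimension, the Bellman iterates converge in Sinkhorn divergence at rate $\gamma^\alpha$.

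## 1 Introduction

Distributional RL estimates the law of the return, and a loss for this task is usually justified by showing that the distributional Bellman operator contracts it. This is known for Wasserstein distance [1] and for Maximum Mean Discrepancy (MMD) with suitable kernels [13, 5]. Sun et al. [18] proposed Sinkhorn divergence, which interpolates between the two, and stated a contraction theorem for the whole interpolation.

**Limitations of the Existing Analysis.** The proof in [18] has two gaps. *1) Self-transport terms.* Sum invariance and a scaling bound are derived for the entropic transport cost. They are then asserted for the Sinkhorn divergence, in which two such costs appear with a negative sign. *2) Random transitions.* The divergence at a random next state is bounded by its supremum over states. This step needs control of mixtures, which the proof does not supply and which is false for $\alpha>1$.

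**Motivation: Convexity under Mixtures.** A Bellman update scales, translates and mixes distributions. For a translation invariant and jointly convex divergence, only the scaling has to be estimated. This settles the two endpoints in a few lines. It also shows where to look for counterexamples and what a repair must establish.

**Contributions.**

**(1) Counterexamples.** We refute the theorem under its own hypotheses, using a closed formula for two-point distributions (Theorem 3).

**(2) Corrected theorem.** We prove a contraction for every pair $(\alpha,\varepsilon)$ that the counterexamples do not exclude (Theorem 1). For $\alpha\le1$ and $0<\varepsilon<\infty$, our factor differs from the published one, whose validity we leave open.

**(3) Convergence.** We recover geometric convergence of dynamic programming for all $\alpha\le2$, including multi-dimensional rewards (Theorem 2).

No result of [18] is assumed.

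## 2 Preliminary Knowledge

### 2.1 Distributional Reinforcement Learning

Fix an MDP with finitely many states and actions, a policy $\pi$, a discount $\gamma\in(0,1)$ and an exponent $\alpha>0$. All laws, including those of the rewards, have finite $\alpha$-th moments. They are laws on $\mathbb R$ unless stated otherwise.

A return function $Z$ assigns a law $Z(s,a)$ to each state-action pair. To define $\mathfrak T^\pi Z(s,a)$, draw the reward and next pair $(R,s',a')$, then draw $X\sim Z(s',a')$, and take the law of $R+\gamma X$. The true return function $Z^\pi$ is a fixed point of $\mathfrak T^\pi$.

### 2.2 Divergences between Measures

**Optimal Transport and Sinkhorn Divergence.** Let $c(x,y)=\|x-y\|^\alpha$. For $0\le\varepsilon<\infty$, define
$$
\mathcal W_\varepsilon(\mu,\nu)=\min_{\Pi}\Big\{\int c\,d\Pi+\varepsilon\,\mathrm{KL}(\Pi\,|\,\mu\otimes\nu)\Big\},
$$
where $\Pi$ ranges over the couplings of $\mu$ and $\nu$. Thus $\mathcal W_0=W_\alpha^\alpha$. Put $\mathcal W_\infty(\mu,\nu)=\int c\,d(\mu\otimes\nu)$. The Sinkhorn divergence, normalized as in [18], is
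$$
\overline{\mathcal W}_\varepsilon(\mu,\nu)=2\mathcal W_\varepsilon(\mu,\nu)-\mathcal W_\varepsilon(\mu,\mu)-\mathcal W_\varepsilon(\nu,\nu).
$$
For $0<\varepsilon<\infty$ the minimizer $\Pi_{\mu\nu}$ is unique. For compactly supported laws it has the form
$$
d\Pi_{\mu\nu}(x,y)=\frac{e^{-c(x,y)/\varepsilon}}{u(x)v(y)}\,d\mu(x)\,d\nu(y). \tag{1}
$$
Here $u,v$ are positive, continuous and unique up to reciprocal constant factors, and we may take $u=v$ when $\mu=\nu$. See, for example, [12, Section 2].

**Maximum Mean Discrepancy.** By definition, $\overline{\mathcal W}_\infty$ is the squared MMD with kernel $-c$, written $\mathrm{MMD}^2$. For $\alpha\le2$, Schoenberg's theorem [15] gives a map $\phi$ into a Hilbert space with
$$
c(x,y)=\|\phi(x)-\phi(y)\|^2,\qquad\text{so}\qquad \mathrm{MMD}^2(\mu,\nu)=2\Big\|\int\phi\,d(\mu-\nu)\Big\|^2. \tag{2}
$$
For $\alpha<2$ this is positive whenever $\mu\neq\nu$ [17].

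**Notations.** We write $\gamma\mu$ for the image of $\mu$ under $x\mapsto\gamma x$. The supremal form of a divergence $\mathsf d$ is $\mathsf d^\infty(Z_1,Z_2)=\max_{s,a}\mathsf d(Z_1(s,a),Z_2(s,a))$.

## 3 Related Work

**(1) Bellman Contraction.** The endpoint contractions are due to Bellemare et al. [1] and Nguyen-Tang et al. [13]. The reduction to scaling, translation and convexity is standard [2, Chapter 4]. Debes and Tuytelaars [5] characterize the kernels whose MMD is contracted.

**(2) Entropic Optimal Transport.** The limits in $\varepsilon$ are known [14, 10, 9], and our proof of the first uses the block approximation of [4]. Our stability lemma is the data-processing argument of Eckstein and Nutz [7]. Second-order estimates related to Theorem 2 appear in [3] for smooth costs.

**(3) Convexity of Sinkhorn Divergence.** Feydy et al. [9] proved convexity in each argument. The closest earlier work is that of Lavenant et al. [12, Section 7.2], who used two-point measures to disprove joint convexity for the quadratic cost. Our main counterexample uses their mechanism, extends it to all $\alpha>1$, and realizes it within the hypotheses of [18]. To our knowledge, joint convexity for $\alpha\le1$ is new. Its proof uses the classical connection between Green functions and inverse M-matrices [6].

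## 4 Convergence under Sinkhorn Divergence

### 4.1 The Published Statement and Corrected Convergence Properties

For $0<\varepsilon<\infty$, Sun et al. define the ratio
$$
\overline\lambda_\varepsilon(\mu,\nu)=\frac{\varepsilon\,\mathrm{KL}(\Pi_{\mu\nu}\,|\,\mu\otimes\nu)}{\overline{\mathcal W}_\varepsilon(\mu,\nu)}.
$$
We consider it only for $\mu\ne\nu$, since the denominator vanishes on the diagonal.

**Claim** ([18, Theorem 1]). *Let $\alpha>0$, and consider laws in the set $\mathcal Z=\{Z^\pi(s,a)\}$ of a finite MDP. Assume $\overline\lambda_\varepsilon\in(0,1)$ on pairs from $\mathcal Z$, with supremum $\overline\Lambda<1$. Then:*

1. *$\overline{\mathcal W}_\varepsilon\to2W_\alpha^\alpha$ as $\varepsilon\to0$, and $\mathfrak T^\pi$ is $\gamma^\alpha$-contractive under $\overline{\mathcal W}_\varepsilon^\infty$ at $\varepsilon=0$.*
2. *$\overline{\mathcal W}_\varepsilon\to\mathrm{MMD}^2$ as $\varepsilon\to\infty$, and $\mathfrak T^\pi$ is $\gamma^\alpha$-contractive at $\varepsilon=\infty$.*
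3. *For $0<\varepsilon<\infty$, $\mathfrak T^\pi$ is contractive with factor $\gamma^\alpha+(1-\gamma^\alpha)\overline\Lambda$.*

Section 5 refutes part 3 for $\alpha>1$ and the contraction in part 2 for $\alpha>2$. We first establish the positive results.

**Properties for Convergence.** Each $\overline{\mathcal W}_\varepsilon$ is unchanged when both laws are translated by the same constant. Suppose a divergence $\mathsf d$ has this property and is jointly convex under mixtures. Conditioning on $(R,s',a')$ gives
$$
\mathsf d^\infty(\mathfrak T^\pi Z_1,\mathfrak T^\pi Z_2)\le\max_{s,a}\mathsf d\big(\gamma Z_1(s,a),\gamma Z_2(s,a)\big). \tag{3}
$$
We therefore need joint convexity **(C)** and a scaling bound **(S)**. One scaling bound holds for every exponent.

**Proposition 1.** *For $\alpha>0$ and $0<\varepsilon<\infty$,*
$$
\overline{\mathcal W}_\varepsilon(\gamma\mu,\gamma\nu)\le\gamma^\alpha\overline{\mathcal W}_\varepsilon(\mu,\nu)+2(1-\gamma^\alpha)\,\varepsilon\,\mathrm{KL}(\Pi_{\mu\nu}\,|\,\mu\otimes\nu).
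$$

*Proof.* The quantity $\mathcal W_\varepsilon(\gamma\mu,\gamma\nu)$ is the minimum of $\gamma^\alpha\int c\,d\Pi+\varepsilon\,\mathrm{KL}(\Pi\,|\,\mu\otimes\nu)$ over couplings of $\mu,\nu$. Hence
$$
0\le \mathcal W_\varepsilon(\gamma\mu,\gamma\nu)-\gamma^\alpha\mathcal W_\varepsilon(\mu,\nu)\le(1-\gamma^\alpha)\,\varepsilon\,\mathrm{KL}(\Pi_{\mu\nu}\,|\,\mu\otimes\nu),
$$
where the upper bound comes from choosing $\Pi=\Pi_{\mu\nu}$, as in [18]. Apply the upper bound to the cross term and the lower bound to the two self terms. ∎

The factor 2 is the coefficient of the cross term. It is absent from the Claim.

**Proposition 2.** *Let $0<\alpha\le1$ and $0<\varepsilon<\infty$. For laws on $\mathbb R$:*

**(C)** *$\overline{\mathcal W}_\varepsilon$ is jointly convex.*

**(S)** *For every $\gamma\in[0,1]$,*
$$
\overline{\mathcal W}_\varepsilon(\gamma\mu,\gamma\nu)\le\overline{\mathcal W}_\varepsilon(\mu,\nu)-(1-\gamma^\alpha)\,\mathrm{MMD}^2(\mu,\nu).
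$$
*In particular, taking $\gamma=0$ gives $\overline{\mathcal W}_\varepsilon\ge\mathrm{MMD}^2$.*

*Proof Sketch.* On a finite grid, the inverse of the matrix $e^{-c/\varepsilon}$ has nonpositive off-diagonal entries. A maximum principle then compares the scalings in (1) for $(\mu,\nu)$ with those for $(\mu,\mu)$ and $(\nu,\nu)$. The resulting quadratic inequality gives both assertions. Appendix B contains the full proof.

**Theorem 1.** *Let $Z_1,Z_2$ be any return functions.*

1. **($\varepsilon\to0$)** *For every $\alpha>0$, $\overline{\mathcal W}_\varepsilon\to2W_\alpha^\alpha$. At $\varepsilon=0$, $\mathfrak T^\pi$ is $\gamma^\alpha$-contractive under $\overline{\mathcal W}_\varepsilon^\infty$.*
2. **($\varepsilon\to\infty$)** *For every $\alpha>0$, $\overline{\mathcal W}_\varepsilon\to\mathrm{MMD}^2$. At $\varepsilon=\infty$, $\mathfrak T^\pi$ is $\gamma^\alpha$-contractive under $\overline{\mathcal W}_\varepsilon^\infty$ if $\alpha\le2$.*
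3. **($0<\varepsilon<\infty$)** *Let $\alpha\le1$, and let $\mathcal Z$ be a finite set of laws containing all values of $Z_1$ and $Z_2$. Define*
$$
\Lambda=\max_{\mu\ne\nu\in\mathcal Z}\ \min\Big\{2\overline\lambda_\varepsilon(\mu,\nu),\ 1-\frac{\mathrm{MMD}^2(\mu,\nu)}{\overline{\mathcal W}_\varepsilon(\mu,\nu)}\Big\},
$$
*with $\Lambda=0$ if $\mathcal Z$ is a singleton. Then $0\le\Lambda<1$, without any assumption on $\overline\lambda_\varepsilon$, and*
$$
\overline{\mathcal W}_\varepsilon^\infty(\mathfrak T^\pi Z_1,\mathfrak T^\pi Z_2)\le\big(\gamma^\alpha+(1-\gamma^\alpha)\Lambda\big)\,\overline{\mathcal W}_\varepsilon^\infty(Z_1,Z_2).
$$

*Proof Sketch.* At the endpoints, the divergence is jointly convex and homogeneous of degree $\alpha$, so (3) applies directly. Part 3 combines (3) with Propositions 1 and 2. Appendix C gives the details and proves the limits.

**Comparison with the Published Conclusions.** The two limits hold for all $\alpha>0$. Table 1 gives the status of the contraction statements.

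| | $0<\alpha\le1$ | $1<\alpha\le2$ | $\alpha>2$ |
|---|---|---|---|
| $\varepsilon=0$ | true | true | true |
| $0<\varepsilon<\infty$ | true with $\Lambda$ in place of $\overline\Lambda$ | false | false |
| $\varepsilon=\infty$ | true | true | false |

*Table 1: The contractions in the Claim, as statements about all finite MDPs.*

### 4.2 Convergence for Multi-dimensional Return Distributions

The proofs of Theorem 1(1) and 1(2) work unchanged in $\mathbb R^d$. So do the counterexamples, after embedding the line in $\mathbb R^d$. They therefore also refute the multi-dimensional Corollary 1 of [18].

The factor in Theorem 1(3), like the published one, depends on the laws being compared. It does not by itself give a rate for repeated updates. The next theorem gives such a rate, even for exponents at which a single update can expand.

**Theorem 2.** *Let $0<\alpha\le2$, $0<\varepsilon<\infty$ and $d\ge1$. Suppose $\|R\|\le(1-\gamma)H/2$ and every $Z(s,a)$ is supported in $\{x\in\mathbb R^d:\|x\|\le H/2\}$. Then, for all $n\ge0$,*
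$$
0\le\overline{\mathcal W}_\varepsilon^\infty\big((\mathfrak T^\pi)^nZ,Z^\pi\big)\le\Big(2+\frac{4H^\alpha}{\varepsilon}\Big)H^\alpha\,\gamma^{\alpha n}.
$$

The proof is in Appendix D.

## 5 Counterexamples

**Theorem 3.**

1. *Let $\alpha>1$ and $0<\varepsilon<\infty$. For every $\gamma$ sufficiently close to 1, there are a seven-state MDP with one action and a return function $Z$ such that:*
   - *all values of $Z$ and $\mathfrak T^\pi Z$ belong to $\mathcal Z=\{Z^\pi(s)\}$;*
   - *$0<\overline\lambda_\varepsilon(\mu,\nu)<1$ for all distinct $\mu,\nu\in\mathcal Z$;*
   - *$\overline{\mathcal W}_\varepsilon^\infty(\mathfrak T^\pi Z,\mathfrak T^\pi Z^\pi)>\overline{\mathcal W}_\varepsilon^\infty(Z,Z^\pi)>0$.*

   *For $\alpha=2$, one may take $\gamma=0.99$.*
2. *Let $\alpha>2$ and $\varepsilon=\infty$. For every $\gamma\in(0,1)$, there are such an MDP and a $\mathcal Z$-valued $Z$ for which the expansion factor is arbitrarily large.*

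*Proof.* **The MDP.** The states are $o,s_1,s_2,o',s_1',s_2',e$.

- From $o$, move to $s_1$ or $s_2$ with equal probability and reward 0. From $o'$, move likewise to $s_1'$ or $s_2'$.
- From $s_i$, move to $e$ with reward $x_i$. From $s_i'$, move to $e$ with reward $y_i$.
- The state $e$ is absorbing, for now with reward 0.

Let $Z$ agree with $Z^\pi$ except that $Z(s_i)=Z^\pi(s_i')$ for $i=1,2$. Then $\mathfrak T^\pi Z$ agrees with $Z^\pi$ except that $\mathfrak T^\pi Z(o)=Z^\pi(o')$. Both functions take values in $\mathcal Z$, and
$$
\begin{aligned}
\overline{\mathcal W}_\varepsilon^\infty(Z,Z^\pi)&=2\max_i|x_i-y_i|^\alpha,\\
\overline{\mathcal W}_\varepsilon^\infty(\mathfrak T^\pi Z,\mathfrak T^\pi Z^\pi)&\ge\overline{\mathcal W}_\varepsilon\Big(\frac{\delta_{\gamma x_1}+\delta_{\gamma x_2}}2,\frac{\delta_{\gamma y_1}+\delta_{\gamma y_2}}2\Big).
\end{aligned}\tag{4}
$$

**Expansion for $\alpha>1$.** Let $\beta_z=(\delta_{-z}+\delta_z)/2$ and $h(t)=\log(1+e^{-t})$. For $z,z'>0$, a coupling of $\beta_z$ and $\beta_{z'}$ is determined by the probability $w$ that the signs agree. Its KL term is $\log2+w\log w+(1-w)\log(1-w)$. Minimizing over $w$ gives
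$$
\mathcal W_\varepsilon(\beta_z,\beta_{z'})=|z-z'|^\alpha+\varepsilon\log2-\varepsilon\,h\Big(\frac{(z+z')^\alpha-|z-z'|^\alpha}{\varepsilon}\Big). \tag{5}
$$
With $T=(2z)^\alpha/\varepsilon$, it follows that
$$
\overline{\mathcal W}_\varepsilon(\beta_z,\beta_{3z})=\varepsilon\big(2T+g(T)\big),\qquad g(T)=h(T)+h(3^\alpha T)-2h\big((2^\alpha-1)T\big).
$$
Since $h(t)\sim e^{-t}$ as $t\to\infty$ and $2^\alpha-1>1$, we can fix $z$ so large that
$$
g(T)>0\qquad\text{and}\qquad 2^{1-\alpha}T>\log2. \tag{6}
$$
Take $(x_1,x_2)=(-z/\gamma,z/\gamma)$ and $y_i=3x_i$. By (4), the update multiplies the divergence by at least
$$
\gamma^\alpha\Big(1+\frac{g(T)}{2T}\Big),
$$
which exceeds 1 for $\gamma$ close to 1.

For $\alpha=2$, choose $T=3/2$. Then $h(3/2)>0.2014$ and $h(9/2)<0.0111$, so $g(T)>0.179$ and (6) holds. At $\gamma=0.99$ the factor exceeds $1.038$.

**The ratios are below one.** Since $\int c\,d\Pi_{\mu\nu}\ge\mathcal W_0(\mu,\nu)$, the numerator of $\overline\lambda_\varepsilon$ is at most $\mathcal W_\varepsilon-\mathcal W_0$. It suffices to check
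$$
\mathcal W_\varepsilon(\mu,\nu)-\mathcal W_0(\mu,\nu)<\overline{\mathcal W}_\varepsilon(\mu,\nu)\qquad(\mu\ne\nu\in\mathcal Z). \tag{7}
$$
The set $\mathcal Z$ consists of five distinct Dirac masses, $\beta_z$ and $\beta_{3z}$. There are three cases.

- For two Dirac masses, the left side is zero and the right side is positive.
- For $\delta_x$ and $\beta_b$ with $b\in\{z,3z\}$, the left side is zero. By (5), convexity of $|\cdot|^\alpha$ and (6), the right side is at least $|x-b|^\alpha+|x+b|^\alpha-\varepsilon\log2\ge2z^\alpha-\varepsilon\log2>0$.
- For $\beta_z$ and $\beta_{3z}$, the left side is at most $\varepsilon\log2$, and the right side exceeds $2\varepsilon T>\varepsilon\log2$.

**The ratios can be made positive.** Replace the reward at $e$ by $\pm\kappa$ with equal probabilities, and define $Z$ from the new $Z^\pi$ as before. Every return moves by at most $\kappa/(1-\gamma)$. By Lemma 1 in Appendix A, the strict expansion and the finitely many strict inequalities (7) persist for small $\kappa>0$.

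Now no law in $\mathcal Z$ is a Dirac mass. If a ratio were zero, then $\Pi_{\mu\nu}=\mu\otimes\nu$. By (1), $c$ would be the sum of a function of $x$ and a function of $y$ on the product of the supports. This is impossible, because strict convexity gives
$$
c(x,y)+c(x',y')<c(x,y')+c(x',y)\qquad(x<x',\ y<y').
$$
This proves part 1.

**Expansion for $\alpha>2$ and $\varepsilon=\infty$.** Keep reward 0 at $e$. Take $(x_1,x_2)=(0,L)$ and $y_i=x_i+1$, with $L>1$. In (4), the divergence before the update is 2. After the update it is at least
$$
\gamma^\alpha\Big(1+\frac{(L+1)^\alpha+(L-1)^\alpha}{2}-L^\alpha\Big)\sim\gamma^\alpha\,\frac{\alpha(\alpha-1)}2\,L^{\alpha-2},
$$
which tends to infinity with $L$. ∎

## 6 Conclusion, Limitations and Future Work

For $0<\varepsilon<\infty$ and scalar rewards, the Bellman operator is non-expansive under Sinkhorn divergence in every finite MDP if and only if $\alpha\le1$. For the quadratic cost, the published contraction fails, but with bounded rewards exact dynamic programming still converges at rate $\gamma^2$.

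**Limitations.** For $\alpha\le1$, we neither prove nor refute part 3 of the Claim with its exact constant. Under its hypotheses, we obtain $\Lambda<1$ and $\Lambda\le2\overline\Lambda$. Our counterexample for finite $\varepsilon$ needs a discount close to 1. Nothing here bears on the experimental results of [18].

**Future work.** It is natural to ask whether $\overline{\mathcal W}_\varepsilon(\mu,\nu)$ is nonincreasing in $\varepsilon$ for $\alpha\le1$ on the line. With Proposition 2(C), this would give the factor $\gamma^\alpha$ for every $\varepsilon$.

# Appendix

## A Stability of the Transport Costs

**Lemma 1.** *Let $X\sim\mu$ and $\tilde X\sim\tilde\mu$ be defined on one probability space. For every $\varepsilon\in[0,\infty]$,*
$$
|\mathcal W_\varepsilon(\mu,\nu)-\mathcal W_\varepsilon(\tilde\mu,\nu)|\le\mathbb E\sup_{y\in\operatorname{supp}\nu}|c(X,y)-c(\tilde X,y)|.
$$

*Proof.* Let $(X,Y)$ be optimal for $(\mu,\nu)$, or independent if $\varepsilon=\infty$. Take $Y$ conditionally independent of $\tilde X$ given $X$. By data processing, the mutual information of $(\tilde X,Y)$ is at most that of $(X,Y)$. Use $(\tilde X,Y)$ as a competitor for $(\tilde\mu,\nu)$. Then exchange the roles of $\mu$ and $\tilde\mu$. ∎

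## B Proof of Proposition 2

For $\alpha\le1$, the cost $c$ is a metric. By Lemma 1, $\overline{\mathcal W}_\varepsilon$ and $\mathrm{MMD}^2$ are then continuous for the metric $\mathcal W_0$. Scaling and finite mixing are also continuous for $\mathcal W_0$. By approximation, we may therefore assume that all laws are strictly positive probability vectors on one finite set $F\subset\frac1N\mathbb Z$.

For $t\ge0$, put
$$
E_t(\mu,\nu)=\min_\Pi\{t\langle c,\Pi\rangle+\mathrm{KL}(\Pi\,|\,\mu\otimes\nu)\},\qquad S_t=2E_t(\mu,\nu)-E_t(\mu,\mu)-E_t(\nu,\nu).
$$
Then $\overline{\mathcal W}_\varepsilon(\gamma\mu,\gamma\nu)=\varepsilon S_{\gamma^\alpha/\varepsilon}$. It suffices to show, for $t>0$, that $S_t$ is jointly convex and that $\partial_tS_t\ge\mathrm{MMD}^2(\mu,\nu)$.

### B.1 The Inverse of the Gibbs Kernel

**Lemma 2.** *The matrix $K=(e^{-t|x-y|^\alpha})_{x,y\in F}$ is invertible, and $Q=K^{-1}$ has nonpositive off-diagonal entries.*

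*Proof.* We use two classical facts.

- For $0<\alpha\le1$, the function $x\mapsto e^{-tx^\alpha}$ is the Laplace transform of a probability law on $(0,\infty)$ [8, XIII.6].
- Kaluza's theorem [11]: if $m_n>0$ and $m_n^2\le m_{n-1}m_{n+1}$, then $\sum_{n\ge0}m_nz^n=m_0/(1-b(z))$ for a power series $b$ with nonnegative coefficients and $b(0)=0$.

Identify the grid with $\mathbb Z$, and let $G$ be the kernel $e^{-tc}$ on the whole grid. By the first fact, $G_{ij}=\mathbb E\,U^{|i-j|}$ for a random variable $U\in(0,1)$. Let $J$ be the transition matrix of simple random walk. Direct multiplication shows that
$$
(U^{|i-j|})_{i,j}=(1-U^2)\big((1+U^2)I-2UJ\big)^{-1}.
$$
Hence
$$
G=\sum_{n\ge0}m_nJ^n,\qquad m_n=\mathbb E\Big[\frac{1-U^2}{1+U^2}\Big(\frac{2U}{1+U^2}\Big)^n\Big].
$$
Cauchy–Schwarz gives $m_n^2\le m_{n-1}m_{n+1}$, so Kaluza's theorem yields $G=m_0\sum_{k\ge0}b(J)^k$. The rows of $G$ have finite sums, so $b(1)<1$.

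Thus $G_{ij}/m_0$ is the expected number of visits to $j$ of a killed walk started at $i$ with transition matrix $b(J)$. For $i,j\in F$, let $B_{ij}$ be the probability that its next visit to $F$ is at $j$. The row sums of $B$ are at most $b(1)<1$. Counting successive visits to $F$ gives $K=m_0\sum_{k\ge0}B^k$, so $Q=(I-B)/m_0$. ∎

### B.2 A Quadratic Inequality

Let $(u,v)$, $(p,p)$ and $(q,q)$ be the scalings in (1) for $(\mu,\nu)$, $(\mu,\mu)$ and $(\nu,\nu)$, with kernel $K$. Write $D_w$ for the diagonal matrix of a vector $w$, and set
$$
A=D_vQD_u,\qquad A_\mu=D_pQD_p,\qquad A_\nu=D_qQD_q.
$$
Then $\Pi_{\mu\nu}=D_\mu A^{-1}D_\nu$, and likewise for the two self-couplings. The marginal constraints become
$$
A\mathbf 1=\nu,\qquad A^\top\mathbf 1=\mu,\qquad A_\mu\mathbf 1=\mu,\qquad A_\nu\mathbf 1=\nu. \tag{8}
$$
A symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums is positive semidefinite, by diagonal dominance. It is positive definite if the row sums are positive. In particular, $A_\mu$ and $A_\nu$ are positive definite.

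**Lemma 3.** *Let $\tau\in\{0,1\}$ and $\xi,\eta\in\mathbb R^F$. Put $x=\tau D_\mu\xi+A^\top\eta$ and $y=\tau D_\nu\eta+A\xi$. Then*
$$
x^\top(\tau D_\mu+A_\mu)^{-1}x+y^\top(\tau D_\nu+A_\nu)^{-1}y-x^\top\xi-y^\top\eta\ge0. \tag{9}
$$

*Proof.* We first show that $A+A^\top-A_\mu-A_\nu$ is positive semidefinite. Let $\theta=\min_j2u_jv_j/(p_j^2+q_j^2)$, attained at $i$. For all $j,l$,
$$
u_jv_l+u_lv_j\ge2\sqrt{u_jv_ju_lv_l}\ge\theta\sqrt{(p_j^2+q_j^2)(p_l^2+q_l^2)}\ge\theta(p_jp_l+q_jq_l).
$$
By Lemma 2, the matrix $A+A^\top-\theta(A_\mu+A_\nu)$ has nonpositive off-diagonal entries. Its $(i,i)$ entry is zero, so its $i$-th row sum is nonpositive. By (8), this sum equals $(1-\theta)(\mu_i+\nu_i)$, so $\theta\ge1$. Therefore $A+A^\top-A_\mu-A_\nu$ has nonpositive off-diagonal entries and zero row sums, as required.

Now put $\rho=(\xi+\eta)/2$, $\sigma=(\xi-\eta)/2$ and $D=D_\mu+D_\nu$. For positive definite $M$, we have $x^\top M^{-1}x\ge2x^\top\rho-\rho^\top M\rho$. So the left side of (9) is at least
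$$
\begin{aligned}
&x^\top\eta+y^\top\xi-\rho^\top(\tau D+A_\mu+A_\nu)\rho\\
&\qquad=\rho^\top(A+A^\top-A_\mu-A_\nu)\rho+\sigma^\top(A+A^\top-\tau D)\sigma.
\end{aligned}
$$
The first term is nonnegative by the previous paragraph. The matrix in the second term has nonpositive off-diagonal entries and row sums $(1-\tau)(\mu+\nu)$, so that term is nonnegative too. ∎

### B.3 Joint Convexity

Move $(\mu,\nu)$ along a line segment, and denote derivatives by dots. The scalings can be chosen smooth by the implicit function theorem. Indeed, their logarithms solve the smooth dual problem [16, Chapter 4], whose Hessian is definite once the free constant is fixed.

Set $\xi=\dot u/u$ and $\eta=\dot v/v$. Differentiating (8) gives
$$
\dot\mu=D_\mu\xi+A^\top\eta,\qquad\dot\nu=D_\nu\eta+A\xi. \tag{10}
$$
Summing the coordinates of the first identity gives $\mu^\top\xi+\nu^\top\eta=0$. By (1), $E_t(\mu,\nu)=-\mu^\top\log u-\nu^\top\log v$. Hence
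$$
\dot E_t(\mu,\nu)=-\dot\mu^\top\log u-\dot\nu^\top\log v,\qquad\ddot E_t(\mu,\nu)=-\dot\mu^\top\xi-\dot\nu^\top\eta.
$$
For the pair $(\mu,\mu)$, (10) reads $\dot\mu=(D_\mu+A_\mu)(\dot p/p)$, so $\ddot E_t(\mu,\mu)=-2\dot\mu^\top(D_\mu+A_\mu)^{-1}\dot\mu$. The same holds for $\nu$.

Thus $\ddot S_t/2$ is exactly the left side of (9) with $\tau=1$, $x=\dot\mu$ and $y=\dot\nu$. This proves (C).

### B.4 The Scaling Bound

The minimizers are unique, so the envelope theorem gives $\partial_tE_t(\mu,\nu)=\langle c,\Pi_{\mu\nu}\rangle$. By (2), we can write $c_{ij}=\sum_f(f_i-f_j)^2$ for a finite family of vectors $f\in\mathbb R^F$. For any coupling $\Pi$ of $\mu,\nu$,
$$
\langle c,\Pi\rangle=\langle c,\mu\otimes\nu\rangle-2\sum_f\operatorname{Cov}_\Pi\big(f(X),f(Y)\big).
$$
Put $x_f=D_\mu(f-(\mu^\top f)\mathbf 1)$ and $y_f=D_\nu(f-(\nu^\top f)\mathbf 1)$. Applying this identity to the three optimal couplings gives
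$$
\partial_tS_t-\mathrm{MMD}^2(\mu,\nu)=2\sum_f\big(x_f^\top A_\mu^{-1}x_f+y_f^\top A_\nu^{-1}y_f-2x_f^\top A^{-1}y_f\big).
$$
Each summand is the left side of (9) with $\tau=0$, $\xi=A^{-1}y_f$ and $\eta=(A^\top)^{-1}x_f$. So $\partial_tS_t\ge\mathrm{MMD}^2(\mu,\nu)$. Integrating from $\gamma^\alpha/\varepsilon$ to $1/\varepsilon$ proves (S). ∎

## C Proof of Theorem 1

Since $c(x,y)\le2^\alpha(\|x\|^\alpha+\|y\|^\alpha)$, the cost is uniformly integrable over the couplings of fixed $\mu,\nu$. Hence $\Pi\mapsto\int c\,d\Pi$ is weakly continuous on these couplings. For each limit, it suffices to treat $\mathcal W_\varepsilon$ and apply the result to the three terms of $\overline{\mathcal W}_\varepsilon$.

### C.1 $\varepsilon\to0$

Let $\Pi$ be optimal for $\mathcal W_0$. Partition the ball of radius $n$ into finitely many cells $B_i$ of diameter at most $1/n$, and add its complement as one more cell. Omitting terms of zero mass, define
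$$
\Pi^n=\sum_{i,j}\Pi(B_i\times B_j)\,\mu(\cdot\,|B_i)\otimes\nu(\cdot\,|B_j).
$$
This coupling has bounded density with respect to $\mu\otimes\nu$, so its KL term is finite. It agrees with $\Pi$ in mass on every product cell, so $\Pi^n\to\Pi$ weakly. Therefore
$$
\limsup_{\varepsilon\to0}\mathcal W_\varepsilon\le\int c\,d\Pi^n\xrightarrow[n\to\infty]{}\mathcal W_0.
$$
Since $\mathcal W_\varepsilon\ge\mathcal W_0$, the limit follows.

A mixture of couplings is a coupling of the mixtures, so $\overline{\mathcal W}_0=2\mathcal W_0$ is jointly convex. It is homogeneous of degree $\alpha$, and (3) gives the contraction.

### C.2 $\varepsilon\to\infty$

Comparison with the product coupling gives
$$
\int c\,d\Pi_{\mu\nu}\le\mathcal W_\varepsilon\le\mathcal W_\infty,\qquad\mathrm{KL}(\Pi_{\mu\nu}\,|\,\mu\otimes\nu)\le\mathcal W_\infty/\varepsilon.
$$
By Pinsker's inequality, $\Pi_{\mu\nu}\to\mu\otimes\nu$. Hence $\int c\,d\Pi_{\mu\nu}\to\mathcal W_\infty$, and the limit follows.

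For $\alpha\le2$, (2) and Jensen's inequality show that $\mathrm{MMD}^2$ is jointly convex. It is homogeneous of degree $\alpha$, and (3) gives the contraction.

### C.3 $0<\varepsilon<\infty$

Proposition 2(C) gives (3) when the reward takes finitely many values. For a general reward, choose finitely valued functions $R_n$ of $R$ with $\mathbb E|R-R_n|^\alpha\to0$, and pass to the limit by Lemma 1.

For $\mu\ne\nu$, we have $\overline{\mathcal W}_\varepsilon(\mu,\nu)\ge\mathrm{MMD}^2(\mu,\nu)>0$. As $\mathcal Z$ is finite, $0\le\Lambda<1$. Proposition 1 and Proposition 2(S) say that
$$
\overline{\mathcal W}_\varepsilon(\gamma\mu,\gamma\nu)\le\big(\gamma^\alpha+(1-\gamma^\alpha)\lambda\big)\overline{\mathcal W}_\varepsilon(\mu,\nu)
$$
for $\lambda=2\overline\lambda_\varepsilon$ and for $\lambda=1-\mathrm{MMD}^2/\overline{\mathcal W}_\varepsilon$, respectively. So the inequality holds with $\lambda=\Lambda$ for all distinct $\mu,\nu\in\mathcal Z$. When $\mu=\nu$, both sides vanish. Substituting into (3) completes the proof. ∎

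## D Proof of Theorem 2

Theorem 1 of [9] gives $\overline{\mathcal W}_\varepsilon\ge0$ on a compact metric space whenever $c$ is Lipschitz and $e^{-c/\varepsilon}$ is a positive definite universal kernel. This applies to our ball with the metric $\|x-y\|^{\min(\alpha,1)}$, because $e^{-\|x\|^\alpha/\varepsilon}$ is the characteristic function of a stable law with full support.

For the upper bound, let $\mu=(\mathfrak T^\pi)^nZ(s,a)$ and $\nu=Z^\pi(s,a)$. Both are supported in the given ball, which has diameter $H$. Using the same first $n$ transitions and rewards gives a coupling $\omega$ of $\mu,\nu$ under which $\|x-y\|\le\ell:=\gamma^nH$.

On quadruples $(x,y,x',y')$, define
$$
\Gamma_0=\frac{d\Pi_{\mu\mu}}{d(\mu\otimes\mu)}(x,x')\;\omega\otimes\omega,\qquad
\Gamma_1=\frac{d\Pi_{\nu\nu}}{d(\nu\otimes\nu)}(y,y')\;\omega\otimes\omega,\qquad
\Gamma=\frac{\Gamma_0+\Gamma_1}2.
$$
Each is a coupling of $\omega$ with itself. The relative entropies of $\Gamma_0,\Gamma_1$ with respect to $\omega\otimes\omega$ are the KL terms of the two self-transport problems.

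Under $\Gamma$, both $(x,y')$ and $(x',y)$ couple $\mu$ with $\nu$. By data processing, their KL terms are at most $\mathrm{KL}(\Gamma\,|\,\omega\otimes\omega)$. Use them as competitors for the two copies of $\mathcal W_\varepsilon(\mu,\nu)$. Since
$$
\sum_{i=0}^1\mathrm{KL}(\Gamma_i\,|\,\omega\otimes\omega)-2\,\mathrm{KL}(\Gamma\,|\,\omega\otimes\omega)=\sum_{i=0}^1\mathrm{KL}(\Gamma_i\,|\,\Gamma),
$$
we obtain
$$
\begin{aligned}
\overline{\mathcal W}_\varepsilon(\mu,\nu)\le{}&\int\big[c(x,y')+c(x',y)-c(x,x')-c(y,y')\big]\,d\Gamma\\
&+\frac12\int\big[c(y,y')-c(x,x')\big]\,d(\Gamma_0-\Gamma_1)-\varepsilon\sum_{i=0}^1\mathrm{KL}(\Gamma_i\,|\,\Gamma).
\end{aligned}
$$
Let $V$ be the total mass of $|\Gamma_0-\Gamma_1|$. We bound the three terms in turn.

- By (2), the first integrand equals $2\langle\phi(x)-\phi(y),\phi(x')-\phi(y')\rangle$, which is at most $2\ell^\alpha$.
- By (2), $\sqrt c$ is a metric, so the second integrand has absolute value at most $2\ell^{\alpha/2}\cdot2H^{\alpha/2}$.
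- By Pinsker's inequality, the last sum is at least $V^2/4$.

Therefore
$$
\overline{\mathcal W}_\varepsilon(\mu,\nu)\le2\ell^\alpha+2(H\ell)^{\alpha/2}V-\frac{\varepsilon V^2}4\le\Big(2+\frac{4H^\alpha}\varepsilon\Big)\ell^\alpha.
$$
Substituting $\ell=\gamma^nH$ and maximizing over $(s,a)$ completes the proof. ∎
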